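# From Stability to Accuracy: Excess-Error Rates for the Variational Bayes Moving Horizon Adaptive Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Bayes (VB) moving horizon estimation (MHE) filter of Dong, Battistelli, Chisci and Cai estimates the state of a linear Gaussian system together with its unknown noise covariances. Its mean-square error is known to be bounded. This paper compares that error with the error of the Kalman filter that knows the covariances, on the part of the state that affects future outputs. We assume detectability, covariance constraints such as positive definite matrix intervals, and sufficiently accurate evaluation of the variational integrals. For constant covariances, window length $T$ and forgetting factor $\rho$, the asymptotic excess error is $O(T^{-2})+O_T(1-\rho)$. If the true covariances are identifiable or stay away from the boundary of the constraint set, the first term vanishes beyond a finite window length. In that case a suitable forgetting schedule gives excess error $O(1/t+\delta^{2/3})$ at time $t$, where $\delta$ is a known bound on the drift of the covariances per step. No estimator has a better worst-case order, apart from the degenerate case $CA=0$. The bounds hold for every initialization and any number of VB iterations. They cover the whole state when the system is observable and its transition matrix is invertible.

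## 1 Introduction

The Kalman filter (KF) needs the process and measurement noise covariances. When these are unknown, VB methods estimate them along with the state, by alternating Gaussian updates of the state with conjugate updates of the covariances [2, 3, 4].

Dong, Battistelli, Chisci and Cai [1] combined this approach with MHE and constrained the covariances to bounded sets. Their main theorem states that, for a detectable system, the estimation error is bounded in mean square. The filter has since been extended to sensor networks [5] and to measurements with outliers [6], and the simulations in [6] show accuracy close to that of an ideal KF. The theorem of [1] cannot explain such accuracy, because its proof uses only the boundedness of the covariance estimates and applies equally to a filter that never adapts. Recent work on other VB filters analyzes the inner iteration and the speed of the variance recursion [7]. We know of no bound on the excess error over the KF that tends to zero for a VB filter adapting both covariances.

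More is known for other methods. Correlation-based adaptive filters converge to the KF under rank or excitation conditions that make the covariances identifiable [8, 9], and efficient adaptive filters exist for scalar hidden autoregressions [10]. Mehra [11] observed that the optimal gain can be identified even when the covariances cannot. Direct estimation of a constant gain now has global guarantees [12, 13], in the tradition of the unimodality theorem for ARMA likelihoods [14]. VB MHE is closer to online expectation maximization [15]. For hidden Markov models, the convergence theory of that method in [16] uses blocks of growing length and gives convergence to stationary points.

In this work we sharpen the theorem of [1] for the same filter, with a window of fixed length. We add two hypotheses: a convexity condition that holds for matrix intervals, and a tolerance on the numerical integration. For an observable system with invertible transition matrix and constant covariances, the result is

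$$
\limsup_{t\to\infty}E|x_t-\hat x_{t|t}|^2\le \operatorname{tr}P_{\rm KF}+c/T^{2}+\bar c\,(1-\rho).
$$

Here $P_{\rm KF}$ is the optimal steady-state error covariance, $\bar c$ is independent of $\rho$, and $c$ is independent of both $\rho$ and $T$. If the true covariances are interior or identifiable, the term $c/T^2$ is absent once $T$ exceeds a finite threshold. Theorem 1 gives a finite-time version for detectable systems, drifting covariances and arbitrary forgetting schedules. It covers the tracking model of [1], whose covariances are not identifiable.

The proof uses the ODE method of stochastic approximation [17, 18]. The key fact is that the bias caused by the finite window is proportional to the current error in the output spectrum. To handle the constraints we adapt a merit function used for normal-map methods in optimization [19].

Section 2 recalls the filter and states the assumptions. Section 3 studies one VB update with frozen covariances, and Section 4 studies the mean dynamics of the algorithm. Section 5 proves the main theorem. Section 6 gives lower bounds and examples, and Section 7 concludes.

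## 2 Problem formulation and preliminaries

Consider the system

$$
x_t=Ax_{t-1}+w_{t-1},\qquad y_t=Cx_t+v_t, \tag{1}
$$

with $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$ and $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $\bar P_0>0$. A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm. Let $\mathbb B$ be the space of symmetric block diagonal matrices with blocks of sizes $n_x,n_y$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$.

The vectors $\xi_t=\operatorname{col}(w_{t-1},v_t)$ are zero-mean Gaussian, and are independent of each other and of $x_0$. Their covariances $\theta^\circ_t$ are deterministic and unknown, and lie in the known set

$$
\Theta=\{\operatorname{diag}(Q,R):Q\in\mathcal Q,\ R\in\mathcal R\}\subset\mathbb B .
$$

We assume $|\theta^\circ_{t+1}-\theta^\circ_t|\le\delta\le1$, so that constant covariances correspond to $\delta=0$.

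Let $x^\circ_t=E[x_t\mid y_{1:t}]$ be the estimate of the KF that knows the covariances, and let $P^\circ_t$ be its error covariance. For an estimate $\hat x_{t|t}$ with error $e_t=x_t-\hat x_{t|t}$, define the *excess error*

$$
\mathcal E_t=E|\mathcal O(\hat x_{t|t}-x_t^\circ)|^2=E|\mathcal Oe_t|^2-\operatorname{tr}(\mathcal OP_t^\circ\mathcal O'),\qquad
\mathcal O=\operatorname{col}(CA,\dots,CA^{n_x}). \tag{2}
$$

If $(A,C)$ is observable and $A$ is invertible, then $\mathcal O$ has full column rank and $E|e_t|^2-\operatorname{tr}P^\circ_t$ is within constant factors of $\mathcal E_t$. Proposition 5 shows that the factor $\mathcal O$ cannot be dropped in general.

### 2.1 The VB MHE filter

Fix a window length $T\ge1$, a number of iterations $N\ge1$, and deterministic forgetting factors $\rho_t\in(0,1]$. The initial data are $M_{T-1},S_{T-1}>0$, $m_{T-1}>n_x+1$, $s_{T-1}>n_y+1$ and $\theta^{(N)}_{T-1}\in\Theta$. At each time $t\ge T$, the filter of [1] performs three steps.

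**Step 1.** Set $\theta_t^{(0)}=\theta_{t-1}^{(N)}$ and $m_t=\rho_t(m_{t-1}-n_x-1)+n_x+1+T$. Update $s_t$ in the same way, with $n_y$ in place of $n_x$.

**Step 2.** For $k=1,\dots,N$, let $q_t^{(k)}$ be the Gaussian posterior of $x_{t-T:t}$ given $y_{t-T+1:t}$, for the prior $\mathcal N(\bar x_{t-T},\bar P_{t-T})$ and the noise covariance $\theta_t^{(k-1)}$. With $\operatorname{bd}$ denoting the block diagonal part, compute

$$
H_t^{(k)}=\frac1T\sum_{i=t-T+1}^t\operatorname{bd}E_{q_t^{(k)}}[\xi_i\xi_i'], \tag{3}
$$

$$
\operatorname{diag}(M_t^{(k)},S_t^{(k)})=\rho_t\operatorname{diag}(M_{t-1},S_{t-1})+TH_t^{(k)}. \tag{4}
$$

Then set $\theta_t^{(k)}=(E\,\theta^{-1})^{-1}$, where $\theta=\operatorname{diag}(Q,R)$ has the constrained inverse Wishart density proportional to

$$
\mathcal W^{-1}(Q;M_t^{(k)},m_t)\,\mathcal W^{-1}(R;S_t^{(k)},s_t)\,\mathbf 1_\Theta(\theta).
$$

**Step 3.** Output the mean $\hat x_{t|t}$ of $x_t$ under $q_t^{(N)}$. Set $M_t=M_t^{(N)}$ and $S_t=S_t^{(N)}$, and let $\hat\theta_t$ be the mean of the last constrained density. Obtain $(\bar x_{t-T+1},\bar P_{t-T+1})$ by one KF step with covariance $\hat\theta_t$ and measurement $y_{t-T+1}$.

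In [1], $\rho_T=1$ and $\rho_t=\rho<1$ afterwards, and the integrals are evaluated by importance sampling. The sum (3) runs over the $T$ transitions of the window; the arXiv version of [1] prints its lower limit as $t-T$.

Put $\mu_t=m_t-n_x-1$, $\gamma_t=T/\mu_t$, $Z_t^{(k)}=\operatorname{diag}(M_t^{(k)},S_t^{(k)})/\mu_t$ and $Z_t=\operatorname{diag}(M_t,S_t)/\mu_t$. For $t\ge T$,

$$
Z_t^{(k)}=Z_{t-1}+\gamma_t(H_t^{(k)}-Z_{t-1}),\qquad \gamma_t^{-1}=\rho_t\gamma_{t-1}^{-1}+1. \tag{5}
$$

We write $\Gamma_{i,t}=\sum_{j=i+1}^t\gamma_j$.

### 2.2 Assumptions

**A1.** $(A,C)$ is detectable.

**A2.** The set $\Theta$ and the computed matrices $\theta_t^{(k)},\hat\theta_t$ lie in $\bar\Theta=\{\theta\in\mathbb B:\underline\alpha I\le\theta\le\bar\alpha I\}$, where $\underline\alpha>0$.

**A3.** $\Theta$ is closed and has nonempty interior in $\mathbb B$. Both $\Theta$ and $\Theta^{-1}=\{\theta^{-1}:\theta\in\Theta\}$ are convex.

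**A4.** The computed $\theta_t^{(k)},\hat\theta_t$ differ by at most $c_0\gamma_t^{1/2}$ in $L^8$ from the values that exact integration would give for the current $M_t^{(k)},S_t^{(k)}$. Any random numbers used are independent of $x_0$ and the noises.

A1 and A2 are the hypotheses of [1]. The condition on the computed matrices in A2 is automatic for exact integrals and for weighted averages of samples from $\Theta$. A3 holds for intervals $Q_-\le Q\le Q_+$, $R_-\le R\le R_+$ with $0<Q_-<Q_+$ and $0<R_-<R_+$. Remark 1 gives a way to satisfy A4 without integration.

The constants $c>0$ and $\lambda\in(0,1)$ depend only on $A,C,\Theta,\bar\Theta,\bar P_0$. The positive constants $\bar c$ and $a$ may also depend on $T,N,c_0$, the initial data, and the constant $\kappa$ of Section 4. All may change from line to line. Unless stated otherwise, they do not depend on $t$, $\delta$, the forgetting factors, or the true covariances (except through $\kappa$).

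### 2.3 Kalman filters with arbitrary covariances

Consider a KF run with any covariances $\vartheta_i\in\bar\Theta$. Let $K_i$ be its gain, and put $F_i=(I-K_iC)A$, $G_i=[I-K_iC,\,-K_i]$ and $D=[C,\,I]$. Its error, innovation and nominal covariance satisfy

$$
\epsilon_i=F_i\epsilon_{i-1}+G_i\xi_i,\qquad \nu_i=CA\epsilon_{i-1}+D\xi_i,\qquad P_i=F_iP_{i-1}F_i'+G_i\vartheta_iG_i'. \tag{6}
$$

The gain minimizes the last expression in the positive semidefinite order. The following estimates are standard [20]; we include the proof because we need their uniformity.

**Lemma 1.** *Assume A1, and let $P_0$ range over a fixed compact set of positive definite matrices. Then*

$$
I/c\le P_i\le cI,\qquad |K_i|\le c,\qquad |F_i\cdots F_{j+1}|\le c\lambda^{i-j}.
$$

*For a second such filter, marked by tildes,*

$$
|P_i-\tilde P_i|+|K_i-\tilde K_i|\le c\lambda^i|P_0-\tilde P_0|+c\sum_{j=1}^i\lambda^{i-j}|\vartheta_j-\tilde\vartheta_j|.
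$$

**Proof.** By the Hautus test, $(A,CA)$ is detectable. Comparison in (6) with a fixed stabilizing gain bounds $P_i$, and hence $K_i$. Since $G_i\operatorname{col}(I,-C)=I$, we have $G_i\vartheta_iG_i'\ge I/c$. Thus $P_i\ge I/c$ and $F_iP_{i-1}F_i'\le\lambda^2P_i$, which gives the bound on products. Minimality of $\tilde K_i$ gives

$$
\tilde P_i-P_i\le F_i(\tilde P_{i-1}-P_{i-1})F_i'+G_i(\tilde\vartheta_i-\vartheta_i)G_i'.
$$

Iterate this inequality, and then exchange the two filters. Finally, $K_i$ is a smooth function of $(P_{i-1},\vartheta_i)$. $\square$

In particular, for every realization,

$$
|\epsilon_i|\le c\lambda^i|\epsilon_0|+c\sum_{j=1}^i\lambda^{i-j}|\xi_j|. \tag{7}
$$

For constant $\vartheta_i=\theta$, comparing the filter with its time shift shows that it has a unique positive definite steady state. Denote the limits by $P_\theta,K_\theta,F_\theta,G_\theta$, and the nominal innovation covariance by $\Sigma_\theta$. All are Lipschitz in $\theta$.

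Extend the noise to $j\le0$ by independent Gaussian vectors with covariance $\theta^\circ_j=\theta^\circ_1$, and put

$$
\epsilon_t(\theta)=\sum_{j\ge0}F_\theta^jG_\theta\xi_{t-j},\qquad \nu_t(\theta)=CA\epsilon_{t-1}(\theta)+D\xi_t .
$$

Their suprema over $\theta$ have bounded moments of every order. Subtracting the error recursions gives

$$
\epsilon_i-\epsilon_i(\theta)=F_i\big(\epsilon_{i-1}-\epsilon_{i-1}(\theta)\big)+(K_\theta-K_i)\nu_i(\theta). \tag{8}
$$

Hence, for a filter started at $(\bar x_0,\bar P_0)$, Lemma 1 and Hölder's inequality give

$$
\|P_i-P_\theta\|_4+\|\epsilon_i-\epsilon_i(\theta)\|_4\le c\lambda^i+c\sum_{j=1}^i\lambda^{i-j}\|\vartheta_j-\theta\|_8 . \tag{9}
$$

Because (8) holds pathwise, $\theta$ and the $\vartheta_j$ may be arbitrary random elements of $\bar\Theta$.

These facts apply to VB MHE. For fixed $t$, the vectors $\bar x_{t-T}$ and $\hat x_{t|t}$ are the estimates at times $t-T$ and $t$ of the KF started at $(\bar x_0,\bar P_0)$ with

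$$
\vartheta_j=\hat\theta_{j+T-1}\quad(j\le t-T),\qquad \vartheta_j=\theta_t^{(N-1)}\quad(t-T<j\le t). \tag{10}
$$

## 3 Variational Bayes inference with frozen covariances

In this section A1 and A2 hold, and $\theta,\theta^\circ\in\Theta$ are fixed. We first define a distance that measures only what the outputs reveal about the covariances.

Let $\zeta$ range over the unit circle, and let $\oint$ denote the average over it. Except at finitely many points, the transfer matrix

$$
\mathcal G=D+CA(\zeta I-A)^{-1}[I,\,0]
$$

from $\xi$ to $y$ is defined and has full row rank. Put $U=(\mathcal G\mathcal G^*)^{-1/2}\mathcal G$ and $f_X=UXU^*$ for $X\in\mathbb B$. Define

$$
|X|_y^2=\oint|f_X|^2,\qquad \mathcal I_\theta(X,Y)=\oint\operatorname{tr}(f_\theta^{-1}f_Xf_\theta^{-1}f_Y),
$$

and the Whittle contrast

$$
L(\theta)=\oint\big\{\operatorname{tr}(f_\theta^{-1}f_{\theta^\circ})-\log\det(f_\theta^{-1}f_{\theta^\circ})-n_y\big\}.
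$$

We call the covariances *identifiable* if the seminorm $|\cdot|_y$ is a norm. Write $\asymp$ for equality up to factors $c$. Since $\underline\alpha I\le f_\theta\le\bar\alpha I$ and $f_X$ is linear in $X$,

$$
\mathcal I_\theta(X,X)\asymp|X|_y^2,\qquad L(\theta)\asymp|\theta-\theta^\circ|_y^2,\qquad dL(\theta)[Y]=\mathcal I_\theta(\theta-\theta^\circ,Y). \tag{11}
$$

Let $\mathcal G_\theta=D+CA(\zeta I-F_\theta)^{-1}G_\theta$ be the transfer matrix from $\xi$ to $\nu(\theta)$. It satisfies

$$
\big(I+CA(\zeta I-A)^{-1}K_\theta\big)\mathcal G_\theta=\mathcal G,\qquad \mathcal G_\theta\theta\mathcal G_\theta^*=\Sigma_\theta .
$$

The second identity says that the innovations of a matched filter are white. By the first, $\mathcal G_\theta$ and $U$ differ by an invertible left factor. Such a factor does not change $L$ or $\mathcal I_\theta$, so these can be computed with $\mathcal G_\theta$ in place of $U$.

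The seminorm controls the state estimate as follows.

**Proposition 1.** *Almost surely, for all $\theta,\theta^\circ\in\Theta$,*

$$
|\mathcal O(\epsilon_t(\theta)-\epsilon_t(\theta^\circ))|\le c\,|\theta-\theta^\circ|_y\sum_{j\ge0}\lambda^j|\xi_{t-j}|.
$$

**Proof.** Put $\tilde K=K_{\theta^\circ}-K_\theta$. By (8),

$$
\epsilon_t(\theta)-\epsilon_t(\theta^\circ)=\sum_{j\ge0}F_\theta^j\tilde K\nu_{t-j}(\theta^\circ).
$$

Thus $\mathcal G_\theta=V\mathcal G_{\theta^\circ}$ with $V=I+CA(\zeta I-F_\theta)^{-1}\tilde K$. We have $\det V=\det(\zeta I-F_{\theta^\circ})/\det(\zeta I-F_\theta)$, and both matrices are stable, so $\oint\log|\det V|=0$. Parseval's identity now gives

$$
L(\theta)=\big\{\operatorname{tr}(\Sigma_\theta^{-1}\Sigma_{\theta^\circ})-\log\det(\Sigma_\theta^{-1}\Sigma_{\theta^\circ})-n_y\big\}+\sum_{j\ge0}|\Sigma_\theta^{-1/2}CAF_\theta^j\tilde K\Sigma_{\theta^\circ}^{1/2}|^2 .
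$$

The term in braces is nonnegative, so (11) yields $|CAF_\theta^j\tilde K|\le c|\theta-\theta^\circ|_y$.

Since $A=F_\theta+K_\theta CA$, each block of $\mathcal O$ is a combination of the matrices $CAF_\theta^j$, $j<n_x$, with bounded left coefficients. Hence $|\mathcal O\tilde K|\le c|\theta-\theta^\circ|_y$.

Finally, $\ker\mathcal O$ is $A$-invariant and $F_\theta=A$ on it. Splitting a vector $x$ along $\ker\mathcal O$ and its orthogonal complement therefore gives $|\mathcal OF_\theta^jx|\le c\lambda^j|\mathcal Ox|$. Substitution in the first display proves the claim. $\square$

We next compute the mean of one VB update. The statistic (3) is a polynomial of degree two in the arrival error $x_{t-T}-\bar x_{t-T}$ and the noises in the window. Its coefficients are smooth in $(\theta_t^{(k-1)},\bar P_{t-T})$. Let $H_t(\theta)$ be its value for noise covariance $\theta$, arrival covariance $P_\theta$ and arrival error $\epsilon_{t-T}(\theta)$. Then

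$$
H_t(\theta)=\Lambda(\theta)+\sum_{0\le j\le l}\Lambda_{jl}(\theta)[\xi_{t-j}\xi_{t-l}'], \tag{12}
$$

where $\Lambda$ is Lipschitz and the linear maps $\Lambda_{jl}(\theta)$ have norms and Lipschitz constants at most $\bar c\lambda^{j+l}$. Let $h(\theta)$ be the mean of $H_t(\theta)$ when every noise has covariance $\theta^\circ$. By (12), $h$ is Lipschitz.

**Proposition 2.** *Define $g(\theta)\in\mathbb B$ by*

$$
\langle g(\theta),Y\rangle=\mathcal I_\theta(\theta^\circ-\theta,\theta Y\theta),\qquad Y\in\mathbb B. \tag{13}
$$

*Then $g$ is $c$-Lipschitz, $|g(\theta)|\le c|\theta-\theta^\circ|_y$, and*

$$
h(\theta)=\theta+g(\theta)+b(\theta),\qquad |b(\theta)|\le\frac cT\,|\theta-\theta^\circ|_y .
$$

**Proof.** The claims about $g$ follow from its definition. Write $\mathcal B=\Sigma_\theta^{-1/2}\mathcal G_\theta=\sum_{j\ge0}B_j\zeta^{-j}$, and let $\mathcal B_k$ be the sum over $j\le k$. Then $\mathcal B\theta\mathcal B^*=I$ and $|\mathcal B-\mathcal B_k|\le c\lambda^k$.

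In the model that defines the window posterior, the normalized innovations $\Sigma_\theta^{-1/2}\nu_i(\theta)$ are independent standard Gaussian vectors. The covariance of $\xi_i$ with the one at time $i+j$ is $\theta B_j'$ for $j\ge0$, and zero for $j<0$. Gaussian conditioning thus gives, for $0\le k<T$,

$$
E_q[\xi_{t-k}\xi_{t-k}']=\theta+\theta\Big(r_kr_k'-\sum_{j=0}^kB_j'B_j\Big)\theta,\qquad r_k=\sum_{j=0}^kB_j'\Sigma_\theta^{-1/2}\nu_{t-k+j}(\theta).
$$

Under the true covariance, the normalized innovations have spectrum $I+\mathcal BX\mathcal B^*$, where $X=\theta^\circ-\theta$. Hence

$$
Er_kr_k'-\sum_{j=0}^kB_j'B_j=\oint\mathcal B_k^*\mathcal BX\mathcal B^*\mathcal B_k ,
$$

and so

$$
\langle h(\theta)-\theta,Y\rangle=\frac1T\sum_{k=0}^{T-1}\oint\operatorname{tr}\big(\mathcal BX\mathcal B^*\,\mathcal B_k\theta Y\theta\mathcal B_k^*\big).
$$

Replacing each $\mathcal B_k$ by $\mathcal B$ gives (13). Since $\oint|\mathcal BX\mathcal B^*|^2=\mathcal I_\theta(X,X)$, the replacement changes the $k$-th integral by at most $c\lambda^k|X|_y|Y|$. Summing over $k$ completes the proof. $\square$

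## 4 Mean dynamics of the moving-horizon algorithm

Assume now A1–A3. We show that the constrained integrals act approximately as a projection, and then analyze the averaged form of (5).

For $Z\in\mathbb B$, let $\eta(Z)$ minimize $\phi_Z(\eta)=\langle Z,\eta\rangle-\log\det\eta$ over $\Theta^{-1}$, and put $\pi(Z)=\eta(Z)^{-1}$. The function $\phi_Z$ is $\underline\alpha^2$-strongly convex on this compact convex set. Therefore $\eta$ and $\pi$ are well defined and $c$-Lipschitz on $\mathbb B$, and

$$
\langle Z-\pi(Z),\,\tilde\eta-\eta(Z)\rangle\ge0\qquad\text{for all }\tilde\eta\in\Theta^{-1}. \tag{14}
$$

**Proposition 3.** *The values given by exact integration satisfy*

$$
|\theta_t^{(k)}-\pi(Z_t^{(k)})|+|\hat\theta_t-\pi(Z_t)|\le\bar c\,\gamma_t^{1/2}.
$$

**Proof.** Put $Z=Z_t^{(k)}$. The density of $\eta=\theta^{-1}$ on $\Theta^{-1}$ is proportional to

$$
e^{-\mu_t\phi_Z(\eta)/2}\,(\det R^{-1})^{(s_t-n_y-1-\mu_t)/2}.
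$$

The exponent of the second factor is multiplied by $\rho_t$ at each step. That factor therefore lies between $1/\bar c$ and $\bar c$, and can be omitted when bounding a second moment.

Use polar coordinates around $\eta(Z)$, and let $n_\theta=\dim\mathbb B$. Each ray meets $\Theta^{-1}$ in an interval $[0,r_0]$. On it, $\psi=\mu_t\phi_Z/2$ satisfies $d\psi/dr\ge\mu_t\underline\alpha^2r/2$, by (14) and strong convexity. Integration by parts gives

$$
\frac{\mu_t\underline\alpha^2}{2}\int_0^{r_0}r^{n_\theta+1}e^{-\psi}dr\le\int_0^{r_0}r^{n_\theta}\frac{d\psi}{dr}e^{-\psi}dr\le n_\theta\int_0^{r_0}r^{n_\theta-1}e^{-\psi}dr .
$$

Integrating over directions yields $E|\eta-\eta(Z)|^2\le\bar c/\mu_t$. The claim follows because inversion is Lipschitz on $\Theta^{-1}$. $\square$

The averaged form of (5) is thus

$$
\dot z=h(\pi(z))-z , \tag{15}
$$

whose right side is globally Lipschitz. We measure its progress by

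$$
d(z;\theta^\circ)=|\pi(z)-\theta^\circ|_y+|z-\pi(z)|.
$$

For $\kappa\ge1$, call $\theta^\circ\in\Theta$ *$\kappa$-regular* if for every $\theta\in\Theta$ there is $\vartheta\in\Theta$ with

$$
|\vartheta-\theta^\circ|_y=0,\qquad |\vartheta-\theta|\le\kappa|\theta-\theta^\circ|_y .
$$

This holds in two main cases.

- If the covariances are identifiable, every point of $\Theta$ is $c$-regular: take $\vartheta=\theta^\circ$.
- If $\Theta$ contains the ball of radius $r$ around $\theta^\circ$, then $\theta^\circ$ is $(c/r)$-regular. Let $Y$ be the component of $\theta-\theta^\circ$ orthogonal to the null space of $|\cdot|_y$, so that $|Y|\le c|\theta-\theta^\circ|_y$. If $Y=0$, take $\vartheta=\theta$. Otherwise take

$$
\vartheta=\frac{r}{r+|Y|}\,\theta+\frac{|Y|}{r+|Y|}\Big(\theta^\circ-\frac{rY}{|Y|}\Big).
$$

**Proposition 4.** *Every solution of (15) satisfies*

$$
d(z(\tau);\theta^\circ)^2\le c\,e^{-a\tau}d(z(0);\theta^\circ)^2+\beta,\qquad\tau\ge0, \tag{16}
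$$

*with $\beta=c/T^2$. There is a constant $c_*$, with the same dependence as $c$, such that (16) holds with $\beta=0$ whenever $\theta^\circ$ is $\kappa$-regular and $T\ge c_*\kappa$.*

**Proof.** Along the solution put

$$
\theta=\pi(z),\quad \eta=\theta^{-1},\quad X=\theta^\circ-\theta,\quad n=z-\theta,\quad u=g(\theta)-n .
$$

Then $\dot z=u+b$. These functions are locally Lipschitz in time, and the following computations hold for almost every $\tau$.

By (14), $\sigma\mapsto\langle n(\tau),\eta(\sigma)\rangle$ has a minimum at $\sigma=\tau$, so $\langle n,\dot\eta\rangle=0$. Adding (14) at two times and passing to the limit gives $\langle\dot n,\dot\eta\rangle\le0$. Using $\dot\theta=-\theta\dot\eta\theta$, (11) and (13), we find

$$
\dot L=\langle g,\dot\eta\rangle=\langle\dot\theta+\dot n+n-b,\dot\eta\rangle\le-\tfrac12\underline\alpha^2|\dot\eta|^2+c|b|^2 .
$$

Also $\dot u=-u-b+\dot g+\dot\theta$, so

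$$
\tfrac{d}{d\tau}|u|^2\le-|u|^2+2|b|^2+c|\dot\eta|^2 .
$$

Set $W=L+\varepsilon|u|^2$, with $\varepsilon>0$ independent of $T$ and small enough to absorb the last term. Proposition 2 and (11) give

$$
W\asymp|X|_y^2+|u|^2\asymp d^2,\qquad \dot W\le-\varepsilon|u|^2+c|X|_y^2/T^2 . \tag{17}
$$

It remains to bound $|u|$ from below. Take any $\vartheta\in\Theta$ with $|\vartheta-\theta^\circ|_y=0$. By convexity of $\Theta$, the curve $(\theta+\sigma(\vartheta-\theta))^{-1}$, $0\le\sigma\le1$, lies in $\Theta^{-1}$. Its initial velocity is $-Y$, where $Y=\eta(\vartheta-\theta)\eta$. Thus (14) gives $\langle n,Y\rangle\le0$, and

$$
\langle u,Y\rangle\ge\langle g,Y\rangle=\mathcal I_\theta(X,\vartheta-\theta)=\mathcal I_\theta(X,X).
$$

Consequently

$$
|X|_y^2\le c\,|u|\,|\vartheta-\theta|. \tag{18}
$$

If $\theta^\circ$ is $\kappa$-regular, (18) gives $|X|_y\le c\kappa|u|$. For $T\ge c_*\kappa$, (17) then yields $\dot W\le-\varepsilon|u|^2/2\le-aW$.

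In general, take $\vartheta=\theta^\circ$ to get $|X|_y^2\le c|u|$. Then $W\le c|u|+\varepsilon|u|^2$, and

$$
\dot W+\frac{W}{2T^2}\le-\frac\varepsilon2|u|^2+\frac{c|u|}{T^2}\le\frac c{T^4}.
$$

Integration proves (16) in both cases. $\square$

## 5 Stability and accuracy analysis

We now return to the stochastic algorithm. Put $\theta_t=\pi(Z_t)$ for $t\ge T-1$, and $\theta_t=\theta_{T-1}$ for earlier times. The first lemma shows that the filter stays close to its frozen version.

**Lemma 2.** *Under A1–A4, for $t\ge T$ and $l\ge1$,*

$$
\|Z_t\|_8\le\bar c,\qquad \|\theta_t-\theta_{t-l}\|_8\le\bar c\,l^2\gamma_t , \tag{19}
$$

$$
\|e_t-\epsilon_t(\theta_{t-1})\|_2+\|H_t^{(N)}-H_t(\theta_{t-1})\|_2\le\bar c\,\gamma_t^{1/2}. \tag{20}
$$

**Proof.** By (5), $1\le\gamma_t^{-1}\le\gamma_{t-1}^{-1}+1$. Hence $\gamma_{t-l}\le(l+1)\gamma_t$ whenever $t-l\ge T$. Also $\gamma_t\ge1/(\bar ct)$, so $\lambda^t\le\bar c\gamma_t$.

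By (7) and (10), the arrival errors have bounded moments of every order, and so do the $H_t^{(k)}$. Since (5) is a convex combination, $\|Z_t\|_8\le\bar c$ and $\|Z_t^{(k)}-Z_{t-1}\|_8\le\bar c\gamma_t$. Summing increments proves (19).

Together with Proposition 3 and A4, these bounds show that the covariances in (10) satisfy

$$
\|\vartheta_j-\theta_{t-1}\|_8\le\bar c\,(t-j+1)^2\gamma_t^{1/2}.
$$

For $t=T$ this holds simply because $\gamma_T\ge1/\bar c$. Apply (9) with $\theta=\theta_{t-1}$. The choice $i=t$ bounds the first term of (20). The choice $i=t-T$ shows that the arrival error and covariance are within $\bar c\gamma_t^{1/2}$ of their frozen values in $L^4$. The polynomial form of (3) and Hölder's inequality then bound the second term. $\square$

The second lemma compares (5) with (15) over a bounded interval of ODE time.

**Lemma 3.** *Assume A1–A4. Let $T-1\le t_0<t_1$ with $\Gamma_{t_0,t_1}\le\tau+1$. Let $z$ solve (15) for $\theta^\circ=\theta^\circ_{t_0}$, with $z(0)=Z_{t_0}$. Then, with $\bar c$ depending also on $\tau$,*

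$$
\|Z_{t_1}-z(\Gamma_{t_0,t_1})\|_2+\delta(t_1-t_0)\le\bar c\,\Xi^{1/2},\qquad \Xi=\sum_{t=t_0+1}^{t_1}\Big(\gamma_t^2+\frac{\delta^2}{\gamma_t}\Big).
$$

**Proof.** By the Cauchy–Schwarz inequality, both $\delta(t_1-t_0)$ and $\sum_{t_0<t\le t_1}\gamma_t^{3/2}$ are at most $\bar c\,\Xi^{1/2}$. We claim that, for $t_0<k\le t_1$,

$$
\Big\|\sum_{t=t_0+1}^k\gamma_t\big(H_t^{(N)}-h(\theta_{t-1})\big)\Big\|_2\le\bar c\,\Xi^{1/2}. \tag{21}
$$

By (20), we may replace $H_t^{(N)}$ by $H_t(\theta_{t-1})$. Split each product $\xi_{t-j}\xi_{t-l}'$ in (12) into its mean and its centered part $\tilde\xi_{t,jl}$. The term $\Lambda$ and the means together give $h(\theta_{t-1})$, up to an error of at most $\bar c\,\delta(t_1-t_0)$.

In the centered terms, replace $\Lambda_{jl}(\theta_{t-1})$ by $\Lambda_{jl}(\theta_{t-j-1})$. By (19), this costs at most $\bar c\lambda^{j+l}(j+1)^2\gamma_t$ in $L^2$. For fixed $j\le l$, the variables $\Lambda_{jl}(\theta_{t-j-1})[\tilde\xi_{t,jl}]$ are martingale differences in $t$, because $\xi_{t-j}$ is independent of everything up to time $t-j-1$. Their sum with weights $\gamma_t$ has $L^2$ norm at most $\bar c\lambda^{j+l}(\sum\gamma_t^2)^{1/2}$. Summing over $j$ and $l$ proves (21).

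The points $z_t=z(\Gamma_{t_0,t})$ satisfy the Euler scheme for (15), with local errors at most $\bar c\gamma_t^2(1+|Z_{t_0}|)$. Subtract this scheme from (5), and use (19) and (21), to obtain

$$
\|Z_k-z_k\|_2\le\bar c\,\Xi^{1/2}+\bar c\sum_{t=t_0+1}^k\gamma_t\|Z_{t-1}-z_{t-1}\|_2 .
$$

The discrete Gronwall inequality completes the proof. $\square$

We can now prove the main result.

**Theorem 1.** *Consider the VB MHE filter with any $T\ge1$, $N\ge1$, initial data and forgetting factors as in Section 2.1.*

*(i) Under A1 and A2, for every realization and every $t\ge T$,*

$$
|e_t|\le c\lambda^t|x_0-\bar x_0|+c\sum_{j=1}^t\lambda^{t-j}|\xi_j| .
$$

*In particular, every moment of $e_t$ is bounded uniformly in $t$, $T$ and $N$.*

*(ii) Under A1–A4, for every $t\ge T$,*

$$
\mathcal E_t+E|\hat\theta_t-\theta_t^\circ|_y^2\le\frac c{T^2}+\bar c\,\chi_t, \tag{22}
$$

*where*

$$
\chi_t=\gamma_t+e^{-a\Gamma_{T-1,t}}+\sum_{i=T}^te^{-a\Gamma_{i,t}}\Big(\gamma_i^2+\frac{\delta^2}{\gamma_i}\Big).
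$$

*(iii) If, in addition, all the $\theta_t^\circ$ are $\kappa$-regular and $T\ge c_*\kappa$, then (22) holds without the term $c/T^2$.*

**Proof.** Part (i) follows from (7) and (10). For the other parts, let $\beta$ be as in Proposition 4, so that $\beta=c/T^2$ in (ii) and $\beta=0$ in (iii). We first bound $d_t=d(Z_t;\theta^\circ_t)$, and then pass to the state estimate.

Choose $\tau>0$ such that the factor $ce^{-a\tau}$ in (16) is at most $1/4$. The function $d$ is Lipschitz in both arguments. Hence, whenever $\tau\le\Gamma_{t_0,t_1}\le\tau+1$, Proposition 4 and Lemma 3 give

$$
Ed_{t_1}^2\le\tfrac12Ed_{t_0}^2+2\beta+\bar c\sum_{i=t_0+1}^{t_1}\Big(\gamma_i^2+\frac{\delta^2}{\gamma_i}\Big). \tag{23}
$$

Since $\gamma_i\le1$, we can cut $\{T,\dots,t\}$ backwards from $t$ into such blocks, leaving an initial piece whose steps sum to less than $\tau$. At the end of that piece, $Ed^2\le\bar c$ by (19).

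Number the blocks $j=0,1,\dots$ from the last one, and now put $a=(\log2)/(\tau+1)$. An index $i$ in block $j$ has $\Gamma_{i,t}\le(j+1)(\tau+1)$, so $2^{-j}\le2e^{-a\Gamma_{i,t}}$. There are at least $(\Gamma_{T-1,t}-\tau)/(\tau+1)$ blocks. Iterating (23) therefore gives

$$
Ed_t^2\le4\beta+\bar c\,\chi_t . \tag{24}
$$

With Proposition 3 and A4, this proves the bound for $\hat\theta_t$.

For the state, write

$$
x_t^\circ-\hat x_{t|t}=\big(e_t-\epsilon_t(\theta_{t-1})\big)+\big(\epsilon_t(\theta_{t-1})-\epsilon_t(\theta^\circ_t)\big)+\big(\epsilon_t(\theta_t^\circ)-(x_t-x_t^\circ)\big).
$$

In $L^2$, the first term is at most $\bar c\gamma_t^{1/2}$ by (20), and the third is at most $c(\lambda^t+\delta)$ by (9). For the second we use Proposition 1. Since $\xi_{t-j}$ is independent of $\theta_{t-j-1}$, (19) gives

$$
\begin{aligned}
\big\||\theta_{t-1}-\theta_t^\circ|_y\,|\xi_{t-j}|\big\|_2
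&\le c\,\big\||\theta_{t-j-1}-\theta_t^\circ|_y\big\|_2+\bar c(j+1)^2\gamma_t\\
&\le c\|d_t\|_2+\bar c(j+1)^2\gamma_t .
\end{aligned}
$$

Summing with weights $\lambda^j$, we obtain $\mathcal E_t\le c\,Ed_t^2+\bar c(\gamma_t+\delta^2)$, where $c$ does not depend on $T$. Since $\gamma_t+\delta^2\le\chi_t$, the result follows from (24). $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1(iii), the following bounds hold, with $\rho_t$ prescribed for $t>T$. Under A1–A4 alone, they hold with $c/T^2$ added.*

*(a) If $\rho_t=\rho<1$, then*

$$
\limsup_{t\to\infty}\mathcal E_t\le\bar c\Big(1-\rho+\frac{\delta^2}{(1-\rho)^2}\Big).
$$

*(b) If $\rho_t=1$ and $\delta=0$, then $\mathcal E_t\le\bar c\,t^{-\min(a,1/2)}$.*

*(c) If $\rho_t=1/(1+k_0/t+\delta^{2/3})$ with $k_0\ge\max(1,2/a)$, then, with $\bar c$ depending also on $k_0$,*

$$
\mathcal E_t\le\bar c\,(1/t+\delta^{2/3}).
$$

**Proof.** Comparison with an integral gives $\sum_i\gamma_ie^{-a\Gamma_{i,t}/2}\le\bar c$. This proves (a), because $\gamma_t\to1-\rho$. In (b), $\gamma_t^{-1}-t$ is constant, so $e^{-a\Gamma_{i,t}}\le\bar c(i/t)^a$, and the bound follows by summation.

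For (c), put $\sigma_t=k_0/t+\delta^{2/3}$. Since $0\le\sigma_t^{-1}-\sigma_{t-1}^{-1}\le1$, induction in (5) gives

$$
(2T\sigma_t)^{-1}\le\gamma_t^{-1}\le\sigma_t^{-1}+\gamma_T^{-1}.
$$

Thus $\sigma_t/\bar c\le\gamma_t\le\bar c\sigma_t$ and $\gamma_t\ge k_0/(t+\bar c)$. The last inequality gives $e^{-a\Gamma_{i,t}/2}\le\bar c\,i/t$. Moreover $\delta^2\le\sigma_i^3$, so

$$
\gamma_i^2+\delta^2/\gamma_i\le\bar c\,\gamma_i\sigma_i\le\bar c\,\gamma_i\sigma_t\,t/i .
$$

Hence $\chi_t\le\bar c\sigma_t$. $\square$

The two terms in (a) are the usual noise and lag terms of tracking algorithms [18]. For constant covariances and under the hypotheses of Theorem 1(iii), part (c) makes the cumulative excess error up to time $t$ of order $\log t$.

**Remark 1.** Theorem 1(i), like the theorem of [1], allows any number of importance samples. We do not claim that a fixed number of samples satisfies A4. Sampling can be avoided, however: by Proposition 3, the choice $\theta_t^{(k)}=\pi(Z_t^{(k)})$, $\hat\theta_t=\pi(Z_t)$ satisfies A4. For $\mathcal Q=\{q_-Q_0\le Q\le q_+Q_0\}$, the first block of $\pi(Z_t)$ is obtained by clipping the eigenvalues of $Q_0^{-1/2}(M_t/\mu_t)Q_0^{-1/2}$ to $[q_-,q_+]$ and transforming back. The second block is treated in the same way.

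## 6 Lower bounds and examples

We first show that neither the order in Corollary 1(c) nor the factor $\mathcal O$ in (2) can be improved by another estimator. Part (a) uses Le Cam's two-point method [21].

**Proposition 5.** *Assume A1–A3, and let $\mathcal U$ be a closed ball of positive radius in the interior of $\Theta$.*

*(a) If $CA\ne0$, there is $c_1>0$ such that, for all large $t$ and all small $\delta\ge0$, every estimator has $\mathcal E_t\ge c_1(1/t+\delta^{2/3})$ for some covariance sequence in $\mathcal U$ with drift at most $\delta$.*

*(b) If $C\ne0$ and the row vector $\ell$ is not in the row space of $\mathcal O$, no estimator satisfies $E|\ell(\hat x_{t|t}-x^\circ_t)|^2\to0$ for all constant covariances in $\mathcal U$.*

**Proof.** In this proof constants may depend on $\mathcal U$. Let $\theta=\operatorname{diag}(Q,R)$ be its center, and put $\Sigma=\Sigma_\theta$. For a symmetric matrix $\Delta$ and small $\sigma$, define

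$$
\Pi_\sigma=AP_\theta A'+Q+\sigma\Delta,\qquad P_\sigma=\Pi_\sigma-\Pi_\sigma C'\Sigma^{-1}C\Pi_\sigma,
$$

$$
\vartheta_\sigma=\operatorname{diag}(\Pi_\sigma-AP_\sigma A',\ \Sigma-C\Pi_\sigma C')=\theta+O(\sigma).
$$

Then $P_\sigma>0$ is the steady-state covariance for $\vartheta_\sigma$. The innovation covariance is still $\Sigma$, and the gain is $K_\theta+\sigma\Delta C'\Sigma^{-1}$.

(a) Choose $u$ with $\mathcal Ou\ne0$ and $Cu\ne0$, and take $\Delta=uu'$. Compare the constant sequence $\theta$ with the sequence $\vartheta_{\sigma_i}$, $i\le t$, where

$$
\sigma_i=\begin{cases}\varepsilon t^{-1/2}&\text{if }1/t\ge\delta^{2/3},\\ \varepsilon\max\{0,\delta^{1/3}-\delta(t-i)\}&\text{otherwise.}\end{cases}
$$

Thus $\sigma_t^2=\varepsilon^2\max(1/t,\delta^{2/3})$ and $\sum_i\sigma_i^2\le2\varepsilon^2$. The Kullback–Leibler divergence between the two noise laws is at most $c\varepsilon^2$. For a small fixed $\varepsilon$, both sequences are admissible, and the laws $\mathbb P_0,\mathbb P_1$ of $y_{1:t}$ are at total variation distance at most $1/4$.

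The two Kalman estimates $x^0_t,x^1_t$ are affine functions of $y_{1:t}$. By Lemma 1, the coefficient of $y_t$ in $\mathcal O(x^1_t-x^0_t)$ is

$$
\sigma_t\,\mathcal Ou\,(Cu)'\Sigma^{-1}+O(\lambda^t+\delta).
$$

Its norm is at least $\sigma_t/c$ for large $t$ and small $\delta$. Given the past, $y_t$ is Gaussian with covariance at least $\underline\alpha I$. Hence $|\mathcal O(x_t^1-x_t^0)|\ge\sigma_t/c$ with $\mathbb P_0$-probability at least $3/4$. The sum of the two excess errors of any estimator is therefore at least

$$
\tfrac12\int|\mathcal O(x_t^1-x_t^0)|^2\min(d\mathbb P_0,d\mathbb P_1)\ge\sigma_t^2/c .
$$

(b) Choose $u\in\ker\mathcal O$ with $\ell u\ne0$. If $Cu\ne0$, take $\Delta=uu'$. Otherwise take $\Delta=u\tilde u'+\tilde uu'$ with $C\tilde u\ne0$. For a small fixed $\sigma\neq0$, the gains for $\vartheta_\sigma$ and $\theta$ differ by $uk'$, with $k\ne0$.

Run both steady-state filters from $\bar x_0$ on the same data. By induction, they have the same innovations $\nu_t$, and their difference satisfies

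$$
\tilde x_t=A\tilde x_{t-1}+uk'\nu_t\in\ker\mathcal O .
$$

If $x_0$ had covariance $P_\theta$ in the first model and $P_\sigma$ in the second, the $\nu_t$ would be independent $\mathcal N(0,\Sigma)$ vectors in both. The entire output sequence would then have a common law $\mathbb P$. Under $\mathbb P$, the variable $\ell\tilde x_t$ is Gaussian with variance at least $(\ell u)^2k'\Sigma k>0$.

The two actual output laws are equivalent to $\mathbb P$, because nondegenerate Gaussian laws of $x_0$ are equivalent. In each model, $x_t^\circ$ and the corresponding steady-state estimate merge in mean square, by Lemma 1 and (9). An estimator with the stated property would thus force $\ell\tilde x_t\to0$ in $\mathbb P$-probability, a contradiction. $\square$

**Example 1 (a condition on $T$ is needed).** Take the scalar system $A=1/2$, $C=1$, $Q=1$, $R=16$, with $\mathcal Q=\mathcal R=[1/2,32]$. Let $T=N=1$, use exact integrals, and give $Q$ and $R$ identical initial data.

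The two noises enter the single measurement of the window symmetrically, so the two variance estimates coincide at all times. The gain that multiplies $y_t$ is therefore at least $1/2$, and it depends only on earlier data. Hence $Ee_t^2\ge R/4=4$ for all forgetting factors, whereas $\lim_tP_t^\circ\le Q/(1-A^2)=4/3$.

**Example 2 (target tracking).** The experiments in [1] use

$$
A=\begin{bmatrix}I_2&I_2\\0&I_2\end{bmatrix},\qquad C=[I_2,\,0].
$$

The constraints are $10^{-3}Q_0\le Q\le10^3Q_0$ and $0.1R_0\le R\le10R_0$, and the true values are $50Q_0$ and $3R_0$. Thus A1–A3 hold, the true covariances are interior, and $\mathcal O$ has full column rank.

The covariances are not identifiable. They have 13 free entries, whereas $y_t-2y_{t-1}+y_{t-2}$ is a bivariate moving average of order two, whose spectrum is determined by at most 11 linear functions of those entries. Nevertheless, under A4 and for every sufficiently large fixed $T$, Corollary 1 gives

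$$
\limsup_{t\to\infty}E|e_t|^2\le\operatorname{tr}P_{\rm KF}+\bar c(1-\rho)
$$

with constant forgetting. With the schedule in Corollary 1(c), it gives $E|e_t|^2\le\operatorname{tr}P^\circ_t+\bar c/t$. We have not evaluated the threshold $c_*\kappa$, so we do not claim that the windows simulated in [1] exceed it.

## 7 Conclusions

Under a convexity condition on the constraints and a tolerance on the integrals, the mean-square bound for the VB MHE filter can be replaced by the Kalman error plus a quantified excess, on the part of the state that affects future outputs. For identifiable or uniformly interior covariances, a sufficiently long fixed window and one VB iteration per sample attain the optimal order $1/t+\delta^{2/3}$ with a suitable forgetting schedule. It remains open to find the shortest sufficient window, to analyze importance sampling with a fixed number of samples, and to choose the schedule without knowing $\delta$.
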